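# An elementary proof of asymptotic normality for the doubly smoothed estimator of the probability of default

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peláez, Cao and Vilar (2021) stated a pointwise central limit theorem for the doubly smoothed Beran estimator of the probability of default. A short, self-contained proof is given here, under local versions of their assumptions and for the same bandwidths. Beran's estimator is squeezed between two life tables, which are linearised by the Cauchy–Schwarz inequality. No strong representation, empirical process or martingale is needed. Their bias and variance expansions are also obtained, as moments of the linear term. The published limiting mean and variance contain errors, and the latter can be negative. Both are corrected.

**MSC:** 62G05, 62G20, 62N02, 62P20.

**Keywords:** Beran's estimator, censored data, credit risk, kernel smoothing, life table.

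## 1. Introduction

A lender who sees that a loan with credit score $x$ is still being repaid at time $t$ needs the probability that it will fail by time $t+b$. This is the probability of default (PD). Default times are usually censored, so the PD is estimated by survival methods. Cao, Vilar and Devia (2009) used the conditional product-limit estimator of Beran (1981). Peláez, Cao and Vilar (2021), called PCV below, smoothed that estimator in time as well as in the score. Their main result, Theorem A.2, is the asymptotic normality of the resulting PD estimator. Their Theorem A.1 gives its asymptotic bias and variance.

The hard step in such results is to replace a product-limit estimator by a sum of independent variables. PCV import this step, and the moments of the sum, from a companion paper (Peláez, Cao and Vilar, 2022). It is a representation with a remainder of order $(\ln n/nh)^{3/4}$, of the kind proved by Lo and Singh (1986), Van Keilegom and Veraverbeke (1997) and Iglesias-Pérez and González-Manteiga (1999). Other routes to product-limit asymptotics use degenerate U-statistics (Major and Rejtő, 1988), martingales (McKeague and Utikal, 1990) or weak convergence of empirical processes (Dabrowska, 1987). Among recent treatments, Escobar-Bach and Van Keilegom (2019) use bounds for Vapnik–Chervonenkis classes. Bladt and Furrer (2023) combine the bracketing central limit theorem, Skorokhod's representation and the functional delta method. All of these control a whole process, which the PD at a fixed point does not require.

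In this paper the linearisation is proved from the variance formula for an independent sum and the Cauchy–Schwarz inequality. One bound on increments both linearises the estimator and removes the effect of time smoothing on its random part. Lindeberg's theorem then gives normality at a fixed $(t,x)$, under PCV's assumptions and bandwidth conditions.

Several ingredients are classical. The link between life tables and the product-limit estimator is in Kaplan and Meier (1958) and Breslow and Crowley (1974), and the linear term is the usual one. Lo and Singh (1986) control their remainder by cutting time into shrinking cells and applying exponential inequalities. The simplification offered here is that monotonicity traps the estimator on each cell, after which second moments suffice.

PCV's theorems cannot be proved exactly as printed, because some of their constants are wrong. They are proved here with corrected constants, and each change is identified.

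Section 2 defines the estimator and summarises the results, and Section 3 concludes. The assumptions and theorems are in Appendix A and the complete proofs are in Appendix B.

## 2. The doubly smoothed PD estimator

Let $X$ be the score, with density $m$. Let $T\ge0$ be the default time and $C\ge0$ the censoring time. The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(T,C)$ and $\delta=1\{T\le C\}$. Fix $x$, $t$ and $b>0$, and put

$$S(s)=P(T>s\mid X=x),\qquad R=\frac{S(t+b)}{S(t)},\qquad PD=1-R.$$

For a kernel $K$ and a bandwidth $h$, define the weights and the weighted counts

$$w_i=\frac{K((x-X_i)/h)}{nh\,m(x)},\qquad Y(s)=\sum_i w_i1\{Z_i>s\},\qquad N(s)=\sum_i w_i\delta_i1\{Z_i\le s\}.$$

In the absence of ties, Beran's estimator is

$$\widehat S(s)=\prod_{i:\,Z_i\le s,\ \delta_i=1}\frac{Y(Z_i)}{Y(Z_i)+w_i}.\tag{1}$$

The normalisation of the weights cancels in (1). With a second bandwidth $g$, set

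$$\widetilde S(s)=\int K(v)\widehat S(s-gv)\,dv,\qquad \widetilde{PD}=1-\frac{\widetilde S(t+b)}{\widetilde S(t)}.\tag{2}$$

This is PCV's estimator, because $\int K(v)1\{Z_i\le s-gv\}\,dv=\mathbb K((s-Z_i)/g)$, where $\mathbb K$ is the distribution function of $K$. Whenever it is defined, $\widetilde{PD}$ lies in $[0,1]$. If a denominator vanishes, it may be given any value in that interval.

### 2.1. Asymptotic results

Under the assumptions of Appendix A, $\widetilde{PD}-PD$ is approximated by a linear statistic whose mean and variance have leading terms

$$c_1h^2+c_2g^2\qquad\text{and}\qquad \frac{c_3}{nh}+c_4\frac g{nh}+c_5\frac hn .$$

If $n^{1/5}h$ and $n^{1/5}g$ have finite limits, then $\sqrt{nh}\,(\widetilde{PD}-PD)$ is asymptotically normal with variance $c_3$.

The key to the proof is that a default at $Z_i$ adds $\int_{Y(Z_i)}^{Y(Z_i)+w_i}dz/z$ to $-\log\widehat S$. Over any time cell, the increase of $-\log\widehat S$ therefore lies between two life-table rates: the weighted defaults in the cell divided by the weight at risk at its start, and at its end. These rates are ratios of independent sums, so they are easy to linearise.

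## 3. Conclusions

With its constants corrected, PCV's central limit theorem follows from monotonicity and second moments. The method gives less than a strong representation, since it is pointwise and yields no almost sure rate. The three-term variance expansion concerns the linear term, and no such expansion is claimed for the exact variance of $\widetilde{PD}$. Confidence intervals and plug-in bandwidths should be based on the corrected constants.

## A. Assumptions and asymptotic results

Let $H(s|u)=P(Z\le s\mid X=u)$ and $H_1(s|u)=P(Z\le s,\delta=1\mid X=u)$. Primes on these functions denote derivatives in $s$. Fix $t_-<t$ and $t_+>t+b$. For $s\in[t_-,t_+]$, put

$$y(s)=1-H(s|x),\qquad \lambda(s)=\frac{H_1'(s|x)}{y(s)},\qquad L(s)=\int_0^s\frac{dH_1(r|x)}{y(r)^2},$$

$$\xi(s)=\frac{\delta\,1\{t_-<Z\le s\}}{y(Z)}-\int_{t_-}^s1\{Z>r\}\,dL(r).$$

Further, define

$$\zeta=\xi(t+b)-\xi(t),\qquad \phi(u)=E[\zeta\mid X=u],\qquad \psi(u)=E[\zeta^2\mid X=u].$$

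A subscript $i$ on $\xi$ or $\zeta$ indicates the $i$-th observation. The following conditions are used.

**C.1.** The distribution of $Z$ is continuous. The density $m$ is positive and differentiable at $x$. Given $X=x$, the variables $T$ and $C$ are independent, and $y(t_+)>0$.

**C.2.** For some neighbourhood $V$ of $x$, the functions $H'(s|u)$ and $H_1'(s|u)$ and their derivatives in $u$ are continuous on $[t_-,t_+]\times V$. The function $H(t_-|\cdot)$ is differentiable at $x$.

**C.3.** $S$ is twice differentiable at $t$ and at $t+b$, and $\phi$ is twice differentiable at $x$.

**C.4.** $K$ is a bounded symmetric density vanishing outside $[-1,1]$. Moreover, $h\to0$, $g\to0$ and $nh\to\infty$.

**C.5** (for Theorem A.1 only). $m$ and $\psi$ are twice differentiable at $x$, and $H_1'(\cdot|x)$ is Lipschitz on $[t_-,t_+]$.

Write $c_K=\int K^2$, $d_K=\int v^2K(v)\,dv$, $d_{K^2}=\int v^2K(v)^2dv$ and $\kappa=1-\int_{-1}^1\mathbb K^2$. The constants are

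$$c_1=\frac{d_KR}{2}\left(\phi''(x)+2\phi'(x)\frac{m'(x)}{m(x)}\right),\qquad c_2=\frac{d_KR}{2}\left(\frac{S''(t)}{S(t)}-\frac{S''(t+b)}{S(t+b)}\right),$$

$$c_3=\frac{c_KR^2}{m(x)}\big(L(t+b)-L(t)\big),\qquad c_4=-\frac{\kappa c_KR^2}{m(x)}\big(L'(t)+L'(t+b)\big),\qquad c_5=\frac{d_{K^2}R^2}{2m(x)^2}(m\psi)''(x).$$

PCV do not define asymptotic bias and variance formally. Here these terms mean the mean and variance of the linear statistic

$$\mathcal L=c_2g^2+R\sum_iw_i\zeta_{g,i},\qquad \zeta_g=\int K(v)\left[\frac{S(t+b-gv)}{S(t+b)}\xi(t+b-gv)-\frac{S(t-gv)}{S(t)}\xi(t-gv)\right]dv.$$

Up to the sign of its random part and the starting point of $\xi$, this is the linear term in PCV's proof. Errors are measured against

$$\rho=(nh)^{-1/2}+h^2+g^2 .$$

**Theorem A.1.** *Under C.1–C.5, $E|\widetilde{PD}-PD-\mathcal L|=o(\rho)$, and*

$$E\mathcal L=c_1h^2+c_2g^2+o(h^2+g^2),$$

$$\operatorname{Var}\mathcal L=\frac{c_3}{nh}+c_4\frac g{nh}+c_5\frac hn+O\Big(\frac{g^2}{nh}\Big)+o\Big(\frac hn\Big).$$

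**Theorem A.2.** *Assume C.1–C.4, and let $n^{1/5}h\to C_h$ and $n^{1/5}g\to C_g$, with $C_h,C_g\in[0,\infty)$. Then*

$$\sqrt{nh}\,\big(\widetilde{PD}-PD\big)\xrightarrow{d}\mathcal N(\mu,s_0^2),\qquad \mu=C_h^{5/2}c_1+C_h^{1/2}C_g^2c_2,\qquad s_0^2=c_3 .$$

The case $C_h,C_g>0$ is PCV's Theorem A.2. The cases with $C_g=0$ give their Remark 1, without its logarithmic condition.

**Remark 1 (assumptions).** PCV's assumptions A.1–A.10 imply C.1–C.5, with three conventions that their statement needs tacitly. Both $t$ and $t+b$ lie in their time interval. Conditional independence holds at the chosen $x$. Smoothness on a closed rectangle means smoothness on a neighbourhood of it, since the kernels look to both sides.

Indeed, C.1 follows from A.1, A.3 and A.4. Condition C.2 follows from A.6 and A.7 by Schwarz's theorem on mixed derivatives, and C.4 follows from A.8 and A.9. For the rest, let $\xi^*$ be PCV's version of $\xi$, which starts at $0$ instead of $t_-$. Then $\zeta=\xi^*(t+b)-\xi^*(t)$. This vanishes unless $Z>t$, in which case $\xi^*(t)=-L(t)$. Hence

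$$\zeta^2=\xi^*(t+b)^2-\xi^*(t)^2+2L(t)\zeta .$$

Assumption A.10, taken at $t$ and at $t+b$, makes the first two conditional moments of $\xi^*$ twice differentiable at $x$. It therefore does the same for $\phi$ and $\psi$. The remaining parts of C.3 and C.5 are contained in A.4, A.6 and A.10.

**Remark 2 (corrections).** The constants $c_2$ and $c_4$ agree with PCV's, when their $c_{\mathbb K}$ is read as $\int_{-1}^1\mathbb K^2$. The other three differ as follows.

(a) PCV's limiting variance simplifies to $c_KR^2\big(L(t+b)-3L(t)\big)/m(x)$, which can be negative. Take $m(u)=u+\frac12$ on $[0,1]$ and $x=\frac12$. Let $T$ and $C$ be standard exponential, with $X,T,C$ independent. Their assumptions hold, and $L(s)=(e^{2s}-1)/2$. For $t=\log2$ and $t+b=\log3$, the printed variance is $-2c_K/9$, whereas $c_3=10c_K/9$. The cause is an extra factor $2$ in their covariance term $C_1$, so the $4$ in their $s_0^2$ should be $2$. The corrected value agrees with the usual covariance of Beran's estimator (see Escobar-Bach and Van Keilegom, 2019, Theorem 3.2).

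(b) Their bias term $B_1$ has the wrong sign and lacks a factor $m(x)$. With $\Phi(u)=E[\xi^*(t)\mid X=u]$, it should be

$$B_1(t,x)=-\frac{d_KS(t)}{2m(x)}\big(2m'(x)\Phi'(x)+m(x)\Phi''(x)\big).$$

Their formula for the $h^2$ coefficient then gives $c_1$. As a check, without censoring $\Phi(u)=1-P(T>t\mid X=u)/S(t)$, and the corrected $B_1$ is the familiar Nadaraya–Watson bias.

(c) Their coefficient of $h/n$ equals $c_5$ once the factor $c_K$ is deleted from their function $D$ and their $D_g$ is taken at $g=0$.

## B. Proofs

Conditions C.1–C.4 are in force, and $n$ is large. The norm $\|\cdot\|$ is that of $L^2(P)$. The sign $\lesssim$ hides a constant that depends only on the model, the kernel and the fixed points. All bounds are uniform over time arguments in $[t_-,t_+]$. Put

$$\Lambda(s)=\int_{t_-}^s\lambda(r)\,dr,\qquad A(s)=\sum_iw_i\xi_i(s)=\int_{(t_-,s]}\frac{dN-Y\,d\Lambda}{y},\qquad W=A(t+b)-A(t)=\sum_iw_i\zeta_i .$$

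Conditional independence makes $\lambda$ the hazard rate of $T$ given $X=x$, so $S(s)=S(t_-)e^{-\Lambda(s)}$. Also,

$$E[\xi(s)\mid X=u]=\int_{t_-}^se(r,u)\,dr,\qquad e(r,u)=\frac{H_1'(r|u)-\lambda(r)\big(1-H(r|u)\big)}{y(r)},\qquad e(r,x)=0 .$$

For a bounded variable $U=U(Z,\delta)$, a change of variables gives

$$E\sum_iw_iU_i=\int K(v)\frac{m(x+hv)}{m(x)}E[U\mid X=x+hv]\,dv,\tag{3}$$

$$\operatorname{Var}\sum_iw_iU_i=\frac1{nh}\int K(v)^2\frac{m(x+hv)}{m(x)^2}E[U^2\mid X=x+hv]\,dv-\frac1n\Big(E\sum_iw_iU_i\Big)^2.\tag{4}$$

Let $f$ be any of $1-H$, $H_1'$ and $e$. By C.1 and C.2, the product $m(u)f(s,u)$ is differentiable at $u=x$, uniformly in $s$. The linear term of its expansion integrates to zero against $K$ and $K^2$. Thus there is a positive sequence $\beta=o(h)$ such that

$$\int K(v)^p\,\frac{m(x+hv)}{m(x)}f(s,x+hv)\,dv=f(s,x)\int K^p+O(\beta),\qquad p=1,2.\tag{5}$$

Set $\varepsilon=(nh)^{-1/2}+\beta$. Then $\varepsilon^2=o(\rho)$. Since $g^2\le\rho$, also $g\varepsilon=o(\rho)$.

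**Lemma B.1.** *Let $\Delta A$ be the increment of $A$ over an interval of length $\ell$. Then*

$$\|Y(s)-y(s)\|\lesssim\varepsilon,\qquad |E\,\Delta A|\lesssim\beta\ell,\qquad \|\Delta A\|\lesssim\sqrt{\ell/(nh)}+\varepsilon\ell .$$

*In particular, $\|A(s)\|\lesssim\varepsilon$.*

*Proof.* By (3) and (5), $EY(s)=y(s)+O(\beta)$ and $E\,\Delta A=O(\beta\ell)$. By (4), $\operatorname{Var}Y(s)\lesssim1/(nh)$. The increment $\Delta\xi$ is bounded, and it is $O(\ell)$ unless a default is observed in the interval. That event has conditional probability $O(\ell)$ given $X=x+hv$. So (4) gives $\operatorname{Var}\Delta A\lesssim\ell/(nh)$. ∎

Consider the event

$$G=\{Y(t_-)\le2,\ \ Y(t_+)\ge y(t_+)/2\}.$$

Chebyshev's inequality gives $P(G^c)\lesssim\varepsilon^2$. On $G$, the monotone function $Y$ is bounded above and away from zero on $[t_-,t_+]$, and $|A|\lesssim Y(t_-)\le2$. Moreover $\widehat S(t_+)>0$ on $G$, so one may define

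$$\widehat\Lambda(s)=-\log\big(\widehat S(s)/\widehat S(t_-)\big).$$

Write $U\approx U'$ when $E\big[|U-U'|1_G\big]=o(\rho)$.

**Lemma B.2.** $\widehat\Lambda(s)-\Lambda(s)\approx A(s)$, *uniformly in $s$.*

*Proof.* Work on $G$ and cut $(t_-,s]$ into $k$ equal cells $(s_{j-1},s_j]$. Let $\Delta_j$ denote the increment over cell $j$, and put $Y_j=Y(s_j)$ and $y_j=y(s_j)$. By (1), a default at $Z_i$ in cell $j$ adds $\int_{Y(Z_i)}^{Y(Z_i)+w_i}dz/z$ to $\widehat\Lambda$. The range of integration lies in $[Y_j,Y_{j-1}]$, so

$$\frac{\Delta_jN}{Y_{j-1}}\le\Delta_j\widehat\Lambda\le\frac{\Delta_jN}{Y_j}.\tag{6}$$

Since $dN/y=dA+(Y/y)\,d\Lambda$, and both $Y$ and $y$ are nonincreasing,

$$y_j\Big(\Delta_jA+\frac{Y_j}{y_{j-1}}\Delta_j\Lambda\Big)\le\Delta_jN\le y_{j-1}\Big(\Delta_jA+\frac{Y_{j-1}}{y_j}\Delta_j\Lambda\Big).$$

Insert this in (6), subtract $\Delta_jA+\Delta_j\Lambda$, and use $\Delta_j\Lambda\lesssim1/k$. The result is

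$$\big|\Delta_j(\widehat\Lambda-\Lambda-A)\big|\lesssim\big(|Y_{j-1}-y_j|+|Y_j-y_{j-1}|\big)\,|\Delta_jA|+\frac{y_{j-1}Y_{j-1}-y_jY_j}{k}.$$

On summing over $j$, the last terms telescope to at most $2/k$. By Lemma B.1 and the Lipschitz continuity of $y$, the bracket has norm $O(\varepsilon+1/k)$, while $\|\Delta_jA\|\lesssim\rho/\sqrt k+\varepsilon/k$. The Cauchy–Schwarz inequality yields

$$E\big[|\widehat\Lambda(s)-\Lambda(s)-A(s)|1_G\big]\lesssim k\Big(\varepsilon+\frac1k\Big)\Big(\frac\rho{\sqrt k}+\frac\varepsilon k\Big)+\frac1k\lesssim\rho\,\varepsilon\sqrt k+\varepsilon^2+\frac\rho{\sqrt k}+\frac1k .$$

Take $k=\lceil1/(\varepsilon\sqrt\rho)\rceil$. Because $\varepsilon^2=o(\rho)$, this gives $k\varepsilon^2\to0$ and $k\rho\to\infty$. All four terms are then $o(\rho)$. ∎

**Lemma B.3.** $E\big|\widetilde{PD}-PD-RW-c_2g^2\big|=o(\rho)$.

*Proof.* Let $\theta=S(t_-)/\widehat S(t_-)$, a factor that cancels from the ratio in (2). On $G$, both $\widehat\Lambda-\Lambda$ and $A$ are bounded, the former by (6). Lemma B.2 and $EA(s)^2\lesssim\varepsilon^2$ therefore give

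$$\theta\widehat S(s)=S(s)e^{-(\widehat\Lambda(s)-\Lambda(s))}\approx S(s)e^{-A(s)}\approx S(s)-S(s)A(s).$$

Let $\tau\in\{t,t+b\}$ and $|s-\tau|\le g$. By Lemma B.1,

$$\|S(s)A(s)-S(\tau)A(\tau)\|\lesssim\rho\sqrt g+g\varepsilon=o(\rho).\tag{7}$$

Now put $s=\tau-gv$, integrate against $K(v)$, and expand $S$ to second order at $\tau$. This gives

$$z_\tau:=\frac{\theta\widetilde S(\tau)}{S(\tau)}-1\ \approx\ \frac{d_KS''(\tau)}{2S(\tau)}g^2-A(\tau).\tag{8}$$

Both sides of (8) are bounded on $G$, and the right side has second moment $O(g^4+\varepsilon^2)=o(\rho)$. Hence $z_\tau^2\approx0$.

Write $\widetilde R=1-\widetilde{PD}$. On $G$, $\widetilde R(1+z_t)=R(1+z_{t+b})$, and so

$$\widetilde R-R=Rz_{t+b}-\widetilde Rz_t=R(z_{t+b}-z_t)-(\widetilde R-R)z_t .$$

Since $R,\widetilde R\in[0,1]$, the first equality gives $|\widetilde R-R|\le|z_t|+|z_{t+b}|$. Thus $(\widetilde R-R)z_t\approx0$, and by (8),

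$$\widetilde{PD}-PD\approx R(z_t-z_{t+b})\approx RW+c_2g^2 .$$

Finally, the contribution of $G^c$ is $\lesssim P(G^c)+\|W\|P(G^c)^{1/2}\lesssim\varepsilon^2=o(\rho)$. ∎

**Lemma B.4.** $R\,EW=c_1h^2+o(h^2)$ *and* $nhR^2\operatorname{Var}W\to c_3$.

*Proof.* Since $\phi(x)=0$,

$$(m\phi)(x+v)=m(x)\phi'(x)v+\big(m'(x)\phi'(x)+\tfrac12m(x)\phi''(x)\big)v^2+o(v^2).$$

The first claim follows from (3).

For the second, let $q$ be bounded and zero outside $(t_-,t_+]$, and put $Q(s)=\int_{-\infty}^sq\,dL$. Then

$$\int q\,d\xi=\frac{\delta q(Z)}{y(Z)}-Q(Z),\qquad \int qQ\,d\xi=\frac{\delta q(Z)Q(Z)}{y(Z)}-\frac{Q(Z)^2}2 .$$

Hence $(\int q\,d\xi)^2=\delta q(Z)^2/y(Z)^2-2\int qQ\,d\xi$, and

$$E\Big[\Big(\int q\,d\xi\Big)^2\Bigm|X=u\Big]=\int q(s)^2\frac{H_1'(s|u)}{y(s)^2}\,ds-2\int q(s)Q(s)e(s,u)\,ds.\tag{9}$$

Take $q=q_0:=1_{(t,t+b]}$. Then (9) shows that $\psi$ is continuous at $x$, with $\psi(x)=L(t+b)-L(t)$. The claim follows from (4). ∎

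**Proof of Theorem A.1.** Let $W_g=\sum_iw_i\zeta_{g,i}$. Averaging (7) against $K$ gives $\|W_g-W\|=o(\rho)$. By Lemma B.1, the function $S(s)EA(s)$ is Lipschitz with constant $O(\beta)$, so

$$|EW_g-EW|\lesssim\beta g=o(h^2+g^2).$$

The first two assertions now follow from Lemmas B.3 and B.4.

For the variance, write $\zeta_g=\int q_g\,d\xi$, where, for $s\in(t_-,t_+]$,

$$q_g(s)=\pi_{t+b}(s)-\pi_t(s),\qquad \pi_\tau(s)=\int_{-\infty}^{(\tau-s)/g}K(v)\frac{S(\tau-gv)}{S(\tau)}\,dv .$$

Within distance $g$ of $t$, $q_g(s)=\mathbb K((s-t)/g)+O(g)$. Within distance $g$ of $t+b$, $q_g(s)=\mathbb K((t+b-s)/g)+O(g)$. Elsewhere, $q_g=q_0+O(g^2)$. Since $L'$ is Lipschitz,

$$\int(q_g^2-q_0^2)\,dL=-\kappa g\big(L'(t)+L'(t+b)\big)+O(g^2).\tag{10}$$

Also $\int|q_g-q_0|=O(g)$. With $Q_g$ and $Q_0$ defined as in Lemma B.4, both $q_g^2-q_0^2$ and $q_gQ_g-q_0Q_0$ therefore have $L^1$ norm $O(g)$. Subtract (9) for $q_0$ from (9) for $q_g$, and apply (5) with $p=2$:

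$$\int K(v)^2m(x+hv)E[\zeta_g^2-\zeta^2\mid X=x+hv]\,dv=c_Km(x)\int(q_g^2-q_0^2)\,dL+O(\beta g).\tag{11}$$

By C.5,

$$\int K(v)^2(m\psi)(x+hv)\,dv=c_Km(x)\psi(x)+\tfrac12d_{K^2}(m\psi)''(x)h^2+o(h^2).\tag{12}$$

Substitute (10)–(12) in (4). Since $\beta g=o(h^2+g^2)$ and $(EW_g)^2/n\lesssim\beta^2/n=o(h/n)$, this is the stated expansion of $\operatorname{Var}\mathcal L=R^2\operatorname{Var}W_g$. ∎

**Proof of Theorem A.2.** Theorem A.1 is not needed. The bandwidth conditions make $\sqrt{nh}\,\rho$ bounded, so Lemma B.3 gives

$$\sqrt{nh}\,\big(\widetilde{PD}-PD\big)=\sqrt{nh}\,R(W-EW)+\sqrt{nh}\,\big(R\,EW+c_2g^2\big)+o_P(1).$$

By Lemma B.4, the second term tends to $\mu$ and the variance of the first tends to $c_3$. The first term is a sum of independent centred variables, each bounded by $O((nh)^{-1/2})=o(1)$. If $c_3>0$, Lindeberg's condition is immediate and this term converges in distribution to $\mathcal N(0,c_3)$. If $c_3=0$, it tends to zero in probability. ∎
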